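\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\st}{{\downarrow}}
\newcommand{\test}[1]{\langle #1\rangle}
\newcommand{\lft}{{\triangleright}}
\newcommand{\rgt}{{\triangleleft}}

\title{Defining relations on data graphs:\\ how large must an expression with memory be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular expressions with memory (REM) query graphs whose nodes carry data values. Deciding whether a given relation on such a graph is defined by some REM is \textsc{Expspace}-complete, and the known construction of a defining expression has doubly exponential size. We ask how large the smallest one has to be.

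We show that every definable relation on a graph with $n$ nodes has a defining REM of size $2^{O(n^2)}$. This is optimal even when all nodes carry the same value. When adjacent nodes carry different values, the size is governed by the number $t$ of values that occur more than once: $t!\,\mathrm{e}^{2\sqrt t}$ times a polynomial suffices, and $t!/t^{O(1)}$ is needed on some graphs of size polynomial in $t$. Short expressions can require very many registers. On a graph with $\delta$ values, $\delta$ registers are enough for definability. Yet there are definable relations, on graphs of size polynomial in $\delta$, for which every defining REM with at most $(\delta-3)!$ registers is doubly exponential in $\delta$.
\end{abstract}

\section{Introduction}

A data graph has letters on its edges and data values on its nodes. Regular expressions with memory (REM), due to Libkin and Vrgo\v{c}~\cite{LV}, select pairs of nodes joined by a suitable path. While following the path, an REM can store values in registers and compare them with values met later. Suppose a user supplies a graph together with the pairs that should be selected, and wants a query that selects exactly these. Praveen and Srivathsan~\cite{PS} proved that deciding the existence of such an REM is \textsc{Expspace}-complete. For ordinary regular expressions on graphs without data, the problem is \textsc{Pspace}-complete~\cite{ANS}.

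Here we study the size of the query. For each selected pair, the construction in~\cite{PS} spells out one path. On a graph with $n$ nodes and $\delta$ values, the bound on the length of this path is $2^{n^2(\delta+1)^\delta}$. The closing discussion of~\cite{PS} notes that such queries make no use of iteration. It infers from the hardness result that defining REMs are doubly exponential in the worst case, and proposes to study definability by ``good'' queries.

We confirm the doubly exponential growth for queries without iteration, and for queries with few registers. For the smallest defining query, however, it does not occur. A query need not spell out a long path. It can run the decision procedure in its own registers, and check that the path it follows is harmless. Its size is then bounded in terms of the space that the procedure uses, however long the procedure runs.

\medskip\noindent\textbf{Contributions} Call a data graph \emph{proper} if the two ends of every edge carry different values. Let $t$ be the number of values carried by more than one node.
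\begin{enumerate}
\item Every definable relation has a defining REM of size $2^{O(n^2)}$ (Theorem~\ref{thm:main}). This remains true if only one store and one test are allowed per edge (Theorem~\ref{thm:strict}). The bound is optimal already for $\delta=1$ (Proposition~\ref{prop:square}). So, measured in nodes, the worst case is $2^{\Theta(n^2)}$ both with and without data values.
\item On a proper graph $G$, size $\min(\delta!,\;t!\,\mathrm{e}^{2\sqrt t})\cdot|G|^{O(1)}$ suffices (Theorems~\ref{thm:main} and~\ref{thm:repeated}). In particular, values that occur only once cost only a polynomial factor.
\item There are relations on proper graphs of size $\delta^{O(1)}$, with $t=\delta$, whose smallest defining REM has size $\delta!$ up to polynomial factors. Without iteration, or with at most $(\delta-3)!$ registers, they require size $2^{(1-o(1))(\delta-2)!}$ (Theorem~\ref{thm:lower}).
\item Definability by an REM of size at most $s$ is \textsc{Pspace}-complete for $s$ in unary, and \textsc{Expspace}-complete for $s$ in binary (Theorem~\ref{thm:bounded}).
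\end{enumerate}

The main obstacle is that registers make a poor memory. An REM cannot compare two registers. It can only store the current value and compare with the current value, and the graph dictates which values come next. We get around this by letting the values send messages to one another. The bound in terms of $t$ needs a second idea, since the query must rule out $\delta!$ renamings of its path with far fewer than $\delta!$ bits.

\medskip\noindent\textbf{Related work} Definability for path queries without data is studied in~\cite{ANS,BR}. The size of conjunctive queries that fit given examples is studied in~\cite{CDFL}. For REM, we know of no upper bound better than the doubly exponential one of~\cite{PS}. From that paper we take the characterization of definability by witnesses, and the idea of letting an automorphism match two addresses in a lower bound. Describing a long computation by its local errors goes back to~\cite{MS}.

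Registers encode bits in the \textsc{Pspace}-hardness proofs for register automata and REM~\cite{DL,LV}. There the reduction is free to supply convenient values, whereas here the graph is given. Lemma~\ref{lem:census} uses a census argument in the style of Mahaney~\cite{Mah}. Proposition~\ref{prop:square}, which serves only to show tightness, is related to the fact that two relations on $n$ points can generate $2^{\Omega(n^2)}$ relations~\cite{KR}.

\section{Preliminaries}

A \emph{data graph} $G=(V,E,\rho)$ over a finite nonempty alphabet $\Sigma$ has edges $E\subseteq V\times\Sigma\times V$ and a map $\rho$ from $V$ to an infinite set of data values. We put $n=|V|$, $D=\rho(V)$, $\delta=|D|$ and $|G|=n+|\Sigma|+|E|$. A value in $D$ is a \emph{key} if exactly one node carries it, and is \emph{repeated} otherwise. The number of repeated values is $t$.

A \emph{data path} is a sequence $d_0a_1d_1\cdots a_\ell d_\ell$ of values and letters, and its length is $\ell$. It \emph{connects} $(u,v)$ if some path from $u$ to $v$ carries these values and letters. A \emph{copy} of a data path is its image under a bijection of the set of all data values.

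\subsection{Expressions and witnesses}

We use the syntax and semantics of~\cite{PS}.

\begin{definition}[REM]
Regular expressions with memory are given by
\[ e:=\eps\mid a\mid e+e\mid e\cdot e\mid e^+\mid e[c]\mid \st\bar r.e, \]
where $a\in\Sigma$, $\bar r$ is a tuple of registers, and $c$ is a Boolean combination of $\top$ and atoms $r^=$, $r^{\ne}$.
\end{definition}

An expression is matched from left to right, starting with empty registers, and register contents persist until overwritten. The expression $\eps$ matches a single value and $a$ matches any $d\,a\,d'$. Concatenation identifies the last value of one path with the first value of the next. The expression $\st\bar r.e$ stores the current value in $\bar r$ and continues with $e$. The expression $e[c]$ matches $e$ and then tests $c$. The atom $r^=$ holds if $r$ contains the current value, and $r^{\ne}$ is its negation. We abbreviate $\eps+e^+$ to $e^*$, $\eps[c]$ to $\test{c}$, and $\st\bar r.\eps$ to $\st\bar r$.

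The \emph{size} $|e|$ counts all occurrences of constants, letters, registers and operators in $e$, including those in conditions. Nothing is shared. The language $\Ll(e)$ is closed under taking copies. The expression \emph{defines} the set of pairs of nodes connected by a member of $\Ll(e)$.

\begin{definition}[Witness]
Let $S\subseteq V\times V$. A data path is \emph{safe} if none of its copies connects a pair outside $S$. A \emph{witness} for $(u,v)$ is a safe data path that connects $(u,v)$.
\end{definition}

\begin{fact}[{\cite[Section 3]{PS}}]\label{fact:wit}
A relation $S$ is definable by an REM iff every pair in $S$ has a witness. In that case $\delta$ registers suffice.
\end{fact}

\subsection{Routes}

It is convenient to read a data path one change of value at a time. Call an edge \emph{flat} if its ends carry the same value. For $x\in\Sigma^*$, let $F_x$ be the set of pairs joined by a path of flat edges with label $x$. Let $\mu$ be the number of distinct relations $F_x$. Then $\mu\le 2^{n^2}$, and $\mu\le2$ if $G$ is proper. Let $W$ contain one shortest word for each of these relations. The prefixes of such a word give distinct relations, so its length is less than $\mu$. Throughout, we write
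\[ O^*(f)\quad\text{for}\quad f\cdot(\mu|G|)^{O(1)}. \]

\begin{definition}[Route]
A \emph{move} is an element $g=(a,x,d)$ of $\Gamma=(\Sigma\cup\{\eps\})\times W\times D$, and $d$ is its \emph{value}. A \emph{route} is a nonempty word over $\Gamma$ in which consecutive moves have different values, and $a=\eps$ holds for the first move and no other.
\end{definition}

The move $(a,x,d)$ stands for reading $a$, arriving at the value $d$, and then reading $x$ while the value stays $d$. In this way we regard routes as data paths.

Let $E_a$ be the edge relation of the letter $a$, and $E_\eps$ the identity. Composing relations from left to right, put
\[ M_{(a,x,d)}=\{(y,z)\in E_a\circ F_x\mid\rho(z)=d\},\qquad M_{g_1\cdots g_\ell}=M_{g_1}\circ\dots\circ M_{g_\ell}. \]
A route $w$ connects exactly the pairs in $M_w$. Permutations $\pi$ of $D$ act on moves through their values, and
\begin{equation}\label{eq:safe}
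\text{a route $w$ is safe iff $M_{\pi(w)}\subseteq S$ for every permutation $\pi$ of $D$.}
\end{equation}

If a pair has a witness, then it has one that is a route. Indeed, in each maximal stretch of constant value, replace the label $x$ by the word $x'\in W$ with $F_{x'}=F_x$. This does not change the pairs connected by any copy.

\section{Queries of singly exponential size}

By~\eqref{eq:safe}, an automaton with $n^2\delta!$ bits of memory can check the safety of a route. We show that an REM can carry such an automaton along, at a cost proportional to the size of the circuits that describe it.

\subsection{Using registers as memory}

\begin{definition}[Verifier]
A \emph{verifier} is a nondeterministic automaton over $\Gamma$ with state set $\{0,1\}^B$ and one initial state. A Boolean circuit describes its final states. For each move $g$, a circuit $\theta_g(X,Y)$ tells whether there is a $g$-transition from $X$ to $Y$. The \emph{cost} of the verifier is $B$ plus the total size of these circuits.
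\end{definition}

\begin{example}
Suppose the register $r$ contains $d$ and the current value is $c\neq d$. The expression $\eps+\st r$ chooses a bit, by either leaving $r$ alone or overwriting it. The bit can be read at once, as $r^=$. It cannot be read at a third value. It can be read again when the path returns to $d$, this time as $r^{\ne}$, and there $\st r$ makes the register ready for reuse. So $r$ is a mailbox in which any other value can leave a bit for $d$.
\end{example}

A value has no mailbox before its first occurrence. But a route has at most $\delta$ first occurrences, so the states at those points can be written into the expression.

\begin{lemma}\label{lem:sim}
Suppose a verifier $\Aa$ of cost $s$ accepts a route $w$. There is an REM $e$ of size $O^*(s)$, without nested iteration, such that $w\in\Ll(e)$ and every member of $\Ll(e)$ is a copy of a route accepted by $\Aa$.
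\end{lemma}

\begin{proof}
We may assume that every $\theta_g$ is a formula. To achieve this, extend the state by bits for the gates of the circuits. Require the extra bits of the target state to describe an accepting evaluation of the circuit $\theta_g$. This is a formula of linear size, and the language is unchanged.

Call a move of $w$ \emph{fresh} if its value has not occurred earlier. Write $w=g_1w_1\cdots g_hw_h$, where $g_1,\dots,g_h$ are the fresh moves, so that $h\le\delta$. Let $A_i$ be the set of values of $g_1,\dots,g_i$, and let $c_i$ be the last value of $g_iw_i$. Fix an accepting run on $w$. Let $Y_i$ be its state after $g_i$, and $X_i$ its state after $w_i$.

For each $d\in D$ we use a \emph{name} register $\nu_d$ and a \emph{mailbox} $r_d=(r_{d,1},\dots,r_{d,B})$. We write $r_d^=$ and $r_d^{\ne}$ for the corresponding vectors of atoms. For $x=a_1\cdots a_j$, put $\mathrm{stay}(x,d)=a_1[\nu_d^=]\cdots a_j[\nu_d^=]$. With $g_i=(a,x,d)$, define
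\begin{align*}
\mathrm{Enter}_i&=a\Big[\bigwedge_{c\in A_{i-1}}\nu_c^{\ne}\Big]\cdot\st\nu_d\cdot\st(r_{d,j}:Y_i(j)=0)\cdot\mathrm{stay}(x,d),\\
\mathrm{Leave}_i&=\test{\nu_{c_i}^=\wedge\text{``the vector $r_{c_i}^{\ne}$ equals $X_i$''}}\cdot\st r_{c_i}.
\end{align*}
For a move $g=(a,x,d)$ with $a\in\Sigma$ and a value $c\ne d$, define
\[
\mathrm{Step}(c,g)=\test{\nu_c^=}\cdot\prod_{j=1}^B(\eps+\st r_{d,j})\cdot\test{\theta_g(r_c^{\ne},r_d^=)}\cdot\st r_c\cdot a[\nu_d^=]\cdot\mathrm{stay}(x,d).
\]
Let $\mathrm{Steps}_i$ be the sum of these expressions over all $c$ and $g$ with $c,d\in A_i$. Reading the star of an empty sum as $\eps$, put
\[ e=\prod_{i=1}^h\mathrm{Enter}_i\cdot\mathrm{Steps}_i^{\,*}\cdot\mathrm{Leave}_i . \]
There are at most $\delta^2|\Gamma|$ occurrences of $\mathrm{Step}$, each of size $O(s+\mu)$. Hence $|e|=O^*(s)$.

Consider any match of $e$. Each $\nu_d$ is written at most once; let $f(d)$ be the value it receives. The tests in $\mathrm{Enter}_i$ make $f$ injective. Call $r_d$ \emph{clean} if all its registers contain $f(d)$. We claim that the following hold after $\mathrm{Enter}_i$ and after each iteration of $\mathrm{Steps}_i$.
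\begin{enumerate}
\item The data path read so far is $f(w')$ for a route $w'$ with values in $A_i$. Let $c$ be the last value of $w'$.
\item The mailboxes of $A_i\setminus\{c\}$ are clean, and those of $D\setminus A_i$ are empty.
\item The truth values of $r_c^{\ne}$ form a state that $\Aa$ can reach on $w'$.
\end{enumerate}

Suppose these hold, with state $X$, before a $\mathrm{Step}$ for the move $g$ with value $d$. Its first test forces it to be $\mathrm{Step}(c,g)$. The product overwrites an arbitrary subset of the clean mailbox $r_d$ with $f(c)$. Let $Y$ be the characteristic vector of this subset. Since $f(c)\ne f(d)$, the vector $r_d^=$ now equals $Y$. So the next test says that $\Aa$ has a $g$-transition from $X$ to $Y$. Then $r_c$ is cleaned and $f(g)$ is read. The current value is now $f(d)$, so $r_d^{\ne}$ equals $Y$. The claim is preserved.

The expression $\mathrm{Leave}_i$ checks that the state is $X_i$, and leaves all mailboxes of $A_i$ clean. Then $\mathrm{Enter}_{i+1}$ reads $f(g_{i+1})$ and fills the empty mailbox $r_d$ of its value so that $r_d^{\ne}$ equals $Y_{i+1}$. As $\Aa$ has a $g_{i+1}$-transition from $X_i$ to $Y_{i+1}$, the claim is preserved again. For the same reason it holds after $\mathrm{Enter}_1$.

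Since $X_h$ is final, every match is a copy of an accepted route. Following the fixed run, with $f$ the identity, shows that $w\in\Ll(e)$.
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{thm:main}
Every REM-definable relation on $G$ is defined by an REM of size $O^*(\delta!)$, and by one of size $2^{O(n^2)}$. Neither needs nested iteration, and the constant in the second bound does not depend on $\Sigma$.
\end{theorem}

\begin{proof}
The empty relation is defined by $a[\neg\top]$. For a nonempty definable $S$, let $\Aa_S$ be the deterministic verifier whose state after $w$ is the tuple $(M_{\pi(w)})_\pi$, and which accepts if all components are contained in $S$. It has $B=n^2\delta!$ bits. A move multiplies each component by a fixed Boolean matrix, so the cost is $O^*(\delta!)$. By~\eqref{eq:safe}, the routes it accepts are the safe ones. For each pair of $S$, apply Lemma~\ref{lem:sim} to $\Aa_S$ and a witness route. The sum of these at most $n^2$ expressions defines $S$.

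For the second bound, keep only one letter for each edge relation $E_a$. Witnesses survive when their letters are replaced by these representatives. Now $\mu$, $|G|$ and $\delta!$ are all $2^{O(n^2)}$.
\end{proof}

\subsection{One store and one test per edge}

Lemma~\ref{lem:sim} makes many choices at a single position of the path. The grammar of~\cite{PS} allows this, but a register automaton that takes one transition per edge cannot do it. The singly exponential bound does not depend on this freedom. Call an REM \emph{strict} if it is built from $\eps$ and \emph{blocks} $\st\bar r.a[c]$, with $a\in\Sigma$, by sum, concatenation and iteration. The idea is to send a message slowly, one bit for every two moves, and to check many transitions at once.

\begin{theorem}\label{thm:strict}
Every REM-definable relation on $G$ is defined by a strict REM of size $2^{O(n^2)}$.
\end{theorem}

\begin{proof}
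Reduce the alphabet and take $\Aa_S$ and $B$ as above. Fix a witness route $w$. It suffices to give a strict REM of size $2^{O(n^2)}$ that matches $w$ and matches only copies of routes accepted by $\Aa_S$.

A move $(a,x,d)$ whose value is already named is written as $\st\lambda.a[\nu_d^=\wedge\lambda^{\ne}]\cdot\mathrm{stay}(x,d)$. The extra register $\lambda$ ensures that the value changes. Further stores can be attached to the first of these blocks, and further tests to the last.

Cut $w$, after its first move, into \emph{epochs} of $2B$ moves, the last one possibly shorter. An epoch is \emph{literal} if it is the first or the last, or if it or its predecessor contains a fresh move. The first move and the $O(\delta)$ literal epochs are written out move by move. On arriving at a fresh value $d$, we test that it differs from the named values. We then store it in $\nu_d$ and in all mailboxes of $d$, which are described below. This store is attached to the next block, which is also in a written-out part. It is omitted if there is no next block.

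There remain $O(\delta)$ maximal sequences of non-literal epochs. Consider one. Suppose it takes $\Aa_S$ from $X^{\rm in}$ to $X^{\rm out}$, and let $A$ be the set of values seen before it. We construct an expression that matches this sequence, and matches only sequences of moves with values in $A$ that lead from $X^{\rm in}$ to $X^{\rm out}$.

\emph{Mailboxes.} The sequence gets its own mailboxes $(d,p)$ for $d\in A$ and $p\in\mathbb Z_3$. A mailbox consists of \emph{flags} $X_j$, $Y_j$ and $L_{j,gg'}$, for $1\le j\le B$ and pairs of moves $gg'$. A flag is a pair of registers $r,r'$, and is read at the value $d$ as $r^{\ne}\vee r'^{\ne}$. In a clean mailbox all flags read $0$. To \emph{raise} a flag during $gg'$, we store in $r$ at the start of $g$ and in $r'$ at the start of $g'$. The two stored values differ, so the flag will read $1$.

\emph{One epoch.} For $d,d',d''\in A$ and $p\in\mathbb Z_3$, define $\mathrm{Epoch}(d,d',d'',p)$ as a product of $B$ sums. The $j$th sum ranges over bits $b$ and moves $g,g'\in\Sigma\times W\times A$. Its summand matches $gg'$ and raises $L_{j,gg'}$ in $(d',p)$. If $b=1$, it also raises $Y_j$ in $(d',p)$ and $X_j$ in $(d'',p+1)$. In addition, the first block of the epoch stores in all registers of $(d,p-1)$. The last block tests $\nu_{d'}^=$, and tests that in the mailbox $(d',p)$ the moves listed by $L$ take $\Aa_S$ from $X$ to $Y$.

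For each $\pi$, this last test compares a Boolean matrix with a product of $B+1$ Boolean $n\times n$ matrices whose entries are disjunctions of flags. Multiplying in a balanced tree gives formulas of size $n^{O(\log B)}|\Gamma|^2$ for the entries of the product. Since $\log B=O(n\log n)$, the whole epoch has size $2^{O(n^2)}$.

\emph{Chaining epochs.} Form an automaton with states $(d,d',p)$ and transitions
\[ (d,d',p)\xrightarrow{\ \mathrm{Epoch}(d,d',d'',p)\ }(d',d'',p+1). \]
The transitions preserve the following invariant. In state $(d,d',p)$, the current value is the one named $d$, and the flags $X$ of $(d',p)$ hold the state of $\Aa_S$. Except for these flags and the mailbox $(d,p-1)$, all mailboxes of the sequence are clean.

Add an initial state with transitions to the states $(d',d'',1)$. They carry the variant of $\mathrm{Epoch}$ with $p=0$ that cleans nothing and uses the constant $X^{\rm in}$ in place of the flags $X$. These transitions establish the invariant. Add a final state, reached by variants of all the transitions so far that also test $Y=X^{\rm out}$. The automaton has $O(\delta^2)$ states. State elimination turns it into the required strict expression, of size $2^{O(\delta^2)}\cdot2^{O(n^2)}$.
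\end{proof}

\section{Queries on graphs with few repeated values}

We now replace $\delta$ by $t$. The basic observation is that a move whose value is a key can end at only one node. Paths can therefore be cut and spliced at such moves. We treat two kinds of factors of a witness, beginning with those that use few values.

\begin{lemma}\label{lem:narrow}
Let $\xi\in\Gamma^*$ use at most $t+1$ values. There is a verifier of cost $O^*(t!\,\mathrm e^{2\sqrt t})$ that accepts $\xi$, and accepts only words $\xi'$ such that $M_{\pi(\xi')}=M_{\pi(\xi)}$ for all $\pi$.
\end{lemma}

\begin{proof}
Let $A$ be the set of values of $\xi$. A \emph{pattern} is an injective partial map $h$ from $A$ to $D$ with at most two keys in its range. For a word $\eta$ with values in $A$, obtain $h(\eta)$ by applying $h$ to the values, writing a wildcard $*$ where $h$ is undefined. Put $M_{(a,x,*)}=E_a\circ F_x$. We claim that
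\begin{equation}\label{eq:patterns}
M_{\pi(\eta)}=\bigcap\{M_{h(\eta)}\mid h\text{ is a pattern and a restriction of }\pi\}.
\end{equation}

The inclusion from left to right is clear. Let $(u,v)$ belong to the right side. Cut $\eta$ after every move whose value $\pi$ sends to a key, obtaining $\eta=\eta_0\cdots\eta_\ell$. Let $z_i$ be the node that carries the key at the $i$th cut, and put $z_0=u$ and $z_{\ell+1}=v$. Fix $i$. Let $h$ be the restriction of $\pi$ to those values of $A$ that are sent to repeated values, or to the keys at the cuts adjacent to $\eta_i$. Then $h$ is a pattern and $h(\eta_i)=\pi(\eta_i)$. A path for $h(\eta)$ from $u$ to $v$ must be at $z_i$ before the factor $h(\eta_i)$ and at $z_{i+1}$ after it. So $(z_i,z_{i+1})\in M_{\pi(\eta_i)}$. Composing over all $i$ proves~\eqref{eq:patterns}.

The verifier admits only values from $A$. It maintains $M_{h(\xi')}$ for every pattern $h$, and accepts if each of these equals $M_{h(\xi)}$. It is correct by~\eqref{eq:patterns}. With $m=t+1$, the number of patterns is at most $(1+\delta^2)^2$ times the number of injective partial maps on an $m$-element set. The latter is
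\[ \sum_{i=0}^m\binom mi^2(m-i)!\ \le\ m!\sum_{i\ge0}\frac{m^i}{(i!)^2}\ \le\ m!\,\mathrm e^{2\sqrt m}. \qedhere\]
\end{proof}

The other factors lie inside strongly connected components. Let $H$ be the graph on $V$ that has an edge from $y$ to $z$ with label $g\in\Sigma\times W\times D$ whenever $(y,z)\in M_g$ and $\rho(y)\ne\rho(z)$. The routes that connect $(u,v)$ are exactly the words $g_0\xi$ such that $g_0$ has first component $\eps$ and, for some $y$, we have $(u,y)\in M_{g_0}$ and $\xi$ labels a path of $H$ from $y$ to $v$.

Inside a component we can make detours. So we need not follow all permutations in parallel: we can dispose of them one after the other. To know when to stop, it is enough to know how many of them can be disposed of.

\begin{lemma}\label{lem:census}
Let $\eta\zeta\eta'$ label a path from $p$ to $q$ inside a strongly connected component $K$ of $H$, where $\eta$ and $\eta'$ each use exactly $t+1$ values. There is a verifier of cost $O^*(1)$ with nonempty language such that, for every accepted $\zeta'$,
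\begin{enumerate}
\item $\eta\zeta'\eta'$ labels a path of $H$ from $p$ to $q$, and
\item $M_{\pi(\eta\zeta'\eta')}\subseteq M_{\pi(\eta\zeta\eta')}$ for all $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the part of the path labeled $\zeta$ go from $p'$ to $q'$. Call $\pi$ \emph{mortal} if $M_{\pi(\xi)}=\emptyset$ for the label $\xi$ of some path in $K$. Let $N\le\delta!$ be the number of mortal permutations.

The verifier accepts $\zeta'$ if it labels a path in $K$ from $p'$ to $q'$ and can be written as $\zeta_1\cdots\zeta_N\zeta_{N+1}$, where $M_{\pi_i(\zeta_i)}=\emptyset$ for some lexicographically increasing permutations $\pi_1<\dots<\pi_N$. It guesses the path, the factorization and the permutations as it goes. It stores a node, the index $i$, the permutation $\pi_i$, and the relation for the part of $\pi_i(\zeta_i)$ read so far. The number $N$ is built into its circuits in binary. The cost is $O^*(1)$.

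To obtain an accepted word, choose for each mortal permutation a path in $K$ that shows it to be mortal. Join these paths, in increasing order of the permutations, by connecting paths in $K$. Property~1 holds by construction.

For property~2, let $\zeta'$ be accepted. The permutations $\pi_1,\dots,\pi_N$ are distinct and mortal, so they are all the mortal ones. Hence the left side is empty if $\pi$ is mortal. Suppose $\pi$ is not mortal. Both $\pi(\eta)$ and $\pi(\eta')$ contain a key, since they use $t+1$ values. Write $\pi(\eta)=\eta_1\eta_2$ and $\pi(\eta')=\eta_1'\eta_2'$, where $\eta_1$ and $\eta_1'$ end in keys, carried by nodes $z$ and $z'$. As $\pi$ is not mortal, $M_{\pi(\eta\zeta\eta')}$ is nonempty, and so $(z,z')\in M_{\eta_2\pi(\zeta)\eta_1'}$. Now let $(u,v)\in M_{\pi(\eta\zeta'\eta')}$. Then $(u,z)\in M_{\eta_1}$ and $(z',v)\in M_{\eta_2'}$. Therefore $(u,v)\in M_{\pi(\eta\zeta\eta')}$.
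\end{proof}

\begin{theorem}\label{thm:repeated}
Every REM-definable relation on $G$ is defined by an REM of size $O^*(t!\,\mathrm e^{2\sqrt t})$. If $G$ is proper, this is $t!\,\mathrm e^{2\sqrt t}\,|G|^{O(1)}$.
\end{theorem}

\begin{proof}
Let $w$ be a witness route for a pair $(u,v)$ of the relation. It splits into at most $n$ single moves and at most $n$ labels of paths inside components of $H$. Split each such label further, as follows. If it uses more than $t$ values, remove its shortest prefix $\eta$ with $t+1$ values. If the rest still uses more than $t$ values, remove its shortest suffix $\eta'$ with $t+1$ values, and call what remains a \emph{middle} factor. This gives at most $4n$ factors. Those that are not middle factors use at most $t+1$ values.

Take the verifier of Lemma~\ref{lem:census} for each middle factor, and that of Lemma~\ref{lem:narrow} for each other factor. Let $\Aa$ accept the concatenation of their languages. Its state consists of the index and the state of the active verifier, so its cost is $O^*(t!\,\mathrm e^{2\sqrt t})$.

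Let $w'$ be accepted by $\Aa$. Replacing its non-middle factors by those of $w$ leaves every $M_{\pi(w')}$ unchanged. Replacing then its middle factors by those of $w$ can only enlarge these relations. So $M_{\pi(w')}\subseteq M_{\pi(w)}$ for all $\pi$, and every accepted route is safe.

In $w$, replace each middle factor by a word that its verifier accepts. The result is accepted by $\Aa$, and by Lemma~\ref{lem:census} it is a route that connects $(u,v)$. Apply Lemma~\ref{lem:sim} to this route, and sum over all pairs of the relation.
\end{proof}

\section{Lower bounds}

Both lower bounds use graphs on which every witness is long.

\begin{lemma}\label{lem:pump}
If an REM $e$ with $k$ registers defines $S$, then every pair in $S$ has a witness of length less than $2|e|\,n\,(\delta+1)^k$. If $\delta=1$, it has one of length less than $2|e|\,n\,(k+1)$.
\end{lemma}

\begin{proof}
Thompson's construction turns $e$ into an automaton with at most $2|e|$ states, with stores and tests on its $\eps$-transitions. A configuration consists of a state, a node and the register contents. A shortest accepting run between the two given nodes repeats no configuration. Its data path lies in $\Ll(e)$ and is therefore safe. There are at most $(\delta+1)^k$ register contents. If $\delta=1$, a register can change only once, so at most $k+1$ contents occur in a run.
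\end{proof}

The next construction is a binary counter with one bit for each permutation of all but two of the values.

\begin{theorem}\label{thm:lower}
For every $\delta\ge4$ there are a proper data graph over seven letters, with $\delta^{O(1)}$ nodes and $\delta$ values, all repeated, and a definable relation $S$ on it consisting of one pair, such that the following hold.
\begin{enumerate}
\item Every REM with $k$ registers that defines $S$ has size at least $2^{(\delta-2)!}/(\delta+1)^{k+O(1)}$. For $k\le(\delta-3)!$, this is $2^{(1-o(1))(\delta-2)!}$.
\item Every REM without iteration that defines $S$ has size at least $2^{(\delta-2)!}$.
\item The smallest REM that defines $S$ has size between $\delta!/\delta^{O(1)}$ and $\delta!\cdot\delta^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=\delta-2$. The values are $1,\dots,m,\circ,\bullet$ and the letters are $\lft,\rgt,a,b_0,b_1,\bar b_0,\bar b_1$. A \emph{cell} is a sequence
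\[ a\,\sigma(1)\;a\,\sigma(2)\cdots a\,\sigma(m)\;\beta\,\circ, \]
where $\sigma(j)\in\{1,\dots,m\}$, consecutive $\sigma(j)$ differ, and $\beta$ is some $b_i$ or $\bar b_i$. We call $\sigma$ its \emph{address} and $i$ its \emph{bit}. A \emph{table} is a data path $\bullet\,\lft\,{\circ}\;C_1\cdots C_\ell\;\rgt\,\bullet$ with cells $C_1,\dots,C_\ell$ and $\ell\ge1$. Its \emph{rows} are obtained by cutting after each barred cell. Let $\mathrm{id}$ be the address $1\,2\cdots m$. A table is \emph{faulty} if one of the following holds.
\begin{itemize}
\item[(a)] Some address is not a permutation, or the last cell is not barred, or the first row contains the bit $1$, or the last row contains the bit $0$.
\item[(b)] All addresses are permutations, the first is $\mathrm{id}$, and some cell violates the following rule. A cell is barred iff its address is decreasing, and the next address, if there is one, is its lexicographic successor. Here the successor of the decreasing address is $\mathrm{id}$.
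\item[(c)] Two cells with address $\mathrm{id}$ in consecutive rows violate the following rule. Their bits differ iff all cells that precede the first of them in its row have the bit $1$.
\end{itemize}

Drop the first value of a table and view the rest as a word of pairs (letter, value). The set of all tables and the set of faulty tables are then accepted by nondeterministic automata with $m^{O(1)}$ states. Only the successor rule needs comment, and by (a) the automaton may assume that addresses are permutations. If $i$ is the last position with $\sigma(i)<\sigma(i+1)$, then $\sigma'$ is the successor of $\sigma$ iff
\begin{itemize}
\item $\sigma'(j)=\sigma(j)$ for all $j<i$,
\item $\sigma'(i)=\min\{\sigma(j)\mid j>i,\ \sigma(j)>\sigma(i)\}$, and
\item $\sigma'(i+1)<\dots<\sigma'(m)$.
\end{itemize}
A violation can be guessed and checked while remembering a constant number of positions and values.

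Take both automata without $\eps$-transitions or useless states, each with one initial and one final state. Turn each into a data graph. There is a node $(s,d)$ with value $d$ whenever a transition with value $d$ enters the state $s$, and there is a source $(s_0,\bullet)$ for the initial state $s_0$. A transition from $s$ to $s'$ with label $(\gamma,d')$ gives $\gamma$-edges from all nodes $(s,d)$ to $(s',d')$. The final state gives a single node, the target. The graph is proper, since consecutive values in a table differ. Its data paths with first letter $\lft$ and last letter $\rgt$ are exactly the accepted tables, and they lead from the source to the target.

Let $G$ be the disjoint union of the two graphs. Every value occurs in both. Let $S$ consist of the pair (source, target) of the graph for all tables. A copy of a table that is again a table arises by permuting $\{1,\dots,m\}$. So the witnesses are the tables $w$ such that $\pi(w)$ is not faulty for any permutation $\pi$ of $\{1,\dots,m\}$.

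Let $w$ be a witness. By (a), its addresses are permutations. Apply (b) to the copy whose first address is $\mathrm{id}$. It shows that every row lists all $m!$ addresses, in the same order. Each address becomes $\mathrm{id}$ in some copy, so the rule in (c) holds at every address. Thus the rows, read as binary numbers with the least significant bit first, increase by one modulo $2^{m!}$. By (a) they start at $0$ and end at $2^{m!}-1$. Hence $w$ has at least $2^{m!}$ rows.

Conversely, take the table that counts from $0$ to $2^{m!}-1$ with the addresses of each row in lexicographic order. No $\pi$ makes (a) or (c) true. Nor does any $\pi$ make (b) true, since only the identity keeps the first address equal to $\mathrm{id}$. So this table is a witness, and $S$ is definable by Fact~\ref{fact:wit}.

Item~1 now follows from Lemma~\ref{lem:pump}. An REM $e$ without iteration matches only data paths of length at most $|e|$, which gives item~2. Since $k\le|e|$, item~1 implies $|e|=\Omega(m!/\log\delta)$. Together with Theorem~\ref{thm:main}, this gives item~3.
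\end{proof}

We next show that $2^{O(n^2)}$ cannot be improved. The example has $t=\delta=1$. It therefore also shows that the factor depending on $\mu$ cannot be dropped from Theorems~\ref{thm:main} and~\ref{thm:repeated}.

\begin{proposition}\label{prop:square}
For all large $n$ there are a data graph with $n$ nodes, seven letters and one value, and a definable relation on it, for which every defining REM has size $2^{\Omega(n^2)}$.
\end{proposition}

\begin{proof}
Fix $m\ge2$. The letters are $\lft$, $\#$, $\$$ and the four pairs $(b,b')$ of bits. We say that a pair \emph{reads} $b$ and \emph{writes} $b'$. A \emph{round} is $m$ pairs followed by $\#$. A \emph{pass} is $m$ rounds followed by $\$$. A word is \emph{well shaped} if it consists of $\lft$ and at least one pass, the pairs of the last pass form a word in $(1,0)^*$, and those of every other pass form a word in $(1,0)^*(0,1)\{(0,0),(1,1)\}^*$. So every pass but the last reads an $m^2$-bit number and writes its successor, and the last pass reads $2^{m^2}-1$.

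The well shaped words form the intersection of the languages of three complete deterministic automata with $O(m)$ states. The first checks the delimiters and the length of rounds, the second the number of rounds in a pass, and the third the pattern of pairs. The graph consists of these automata and a \emph{queue}. The queue has nodes $s_i,z_i$ for $i\in\mathbb Z_m$, nodes $x_j^0,x_j^1$ for $0\le j\le m$, and the following edges.
\begin{center}
\begin{tabular}{ll}
$\lft$: & $s_i\to s_i$, and $s_i\to x_j^0$ for $j<m$;\\
$(b,b')$: & $s_i\to s_{i-1}$,\quad $z_i\to z_{i-1}$,\quad $x_j^c\to x_j^c$,\quad $s_0\to x_m^{b'}$,\quad $x_0^{1-b}\to z_{-1}$;\\
$\#$: & $s_i\to s_i$,\quad $z_i\to z_i$, and $x_j^c\to x_{j-1}^c$ for $j\ge1$;\\
$\$$: & a loop on every node of the queue.
\end{tabular}
\end{center}
Call the pairs $(s_i,z_i)$ \emph{forbidden}, as well as the pairs (initial state, non-final state) of each automaton.

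For $0\le i<m$, follow the set $R_i$ of nodes reachable from $s_i$ along a well shaped word. By induction, at the start of each round $R_i$ contains $s_i$, exactly one of $x_j^0,x_j^1$ for each $j<m$, and otherwise only $z$-nodes. Let $(b,b')$ be the $(i+1)$th pair of the round. It is the only pair of the round that takes $R_i$ along an edge from $s_0$ to an $x$-node, and it adds $x_m^{b'}$. After $m$ letters $\#$, this node has become $x_0^{b'}$. A $z$-node entered from an $x$-node turns into $z_i$ at the end of the word iff it is entered on the $(i+1)$th pair of a round. For $R_i$, this happens iff $x_0^{1-b}\in R_i$ in that round.

So a well shaped word connects no pair $(s_i,z_i)$ iff its first pass reads $0$ and each later pass reads what the previous one wrote. It follows that exactly one word $w$ connects no forbidden pair, and $w$ has $2^{m^2}$ passes.

Let $S$ be the nonempty relation defined by the expression $w$. Every witness has the label $w$. If $e$ defines $S$, Lemma~\ref{lem:pump} gives $2|e|\,n\,(|e|+1)>2^{m^2}$. The graph has $O(m)$ nodes, and isolated nodes can be added to reach any given $n$.
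\end{proof}

\section{Definability by small queries}

One reading of the request for good queries in~\cite{PS} is to ask for small ones. In the \emph{bounded definability} problem we are given $G$, $S$ and a number $s$, and ask whether some REM of size at most $s$ defines $S$.

\begin{theorem}\label{thm:bounded}
Bounded definability is \textsc{Expspace}-complete if $s$ is given in binary. It is \textsc{Pspace}-complete if $s$ is given in unary, even on proper graphs with two values.
\end{theorem}

\begin{proof}
An REM $e$ can be evaluated in space polynomial in $|e|+|G|$, by searching the configurations of Lemma~\ref{lem:pump}. Trying all expressions of size at most $s$ gives both upper bounds.

By Theorem~\ref{thm:main}, definability is bounded definability with $s=2^{cn^2}$ for a suitable constant $c$. Definability is \textsc{Expspace}-hard~\cite{PS}, which settles the binary case.

For the unary case, we reduce from the \textsc{Pspace}-complete problem of whether a nondeterministic automaton with language $L\subseteq\{a,b\}^*$ rejects some word~\cite{MS}. Add to it a source with $\lft$-edges to the initial states, and a target with $\rgt$-edges from the final states. Do the same to an automaton for $\{a,b\}^*$, calling its source $p$ and its target $q$, and take the disjoint union. Replace each edge with label $\gamma$ by a path with label $\gamma\#$. Give the old nodes the value $0$ and the new nodes the value $1$.

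A data path from $p$ to $q$ has a copy connecting another pair iff its letters from $\{a,b\}$ spell a word of $L$. So $\{(p,q)\}$ is definable iff $L\ne\{a,b\}^*$. The graph is proper and $\delta=2$. By Theorem~\ref{thm:main}, the relation is definable iff it is definable within a fixed polynomial size.
\end{proof}

The same search, with the bound of Theorem~\ref{thm:repeated}, gives a consequence for the original problem.

\begin{corollary}
On proper graphs, REM-definability is decidable in space $(t!\,|G|)^{O(1)}$. In particular, it is in \textsc{Pspace} on proper graphs with $t=O(\log n/\log\log n)$, whatever the number of keys.
\end{corollary}

\section{Discussion}

Registers play two roles in a defining query. For telling paths apart, $\delta$ of them are enough. For keeping the query short, about $\delta!$ may be needed, although they never hold more than $\delta$ different values on the graph.

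Two gaps remain. On proper graphs, our upper and lower bounds in terms of $t$ differ by the factor $\mathrm e^{2\sqrt t}$, apart from polynomial factors. For strict expressions we have proved only the bound $2^{O(n^2)}$. We do not know whether polynomial size suffices for them on proper graphs with a fixed number of values.

Our queries contain a few states taken from a run on a witness, so they are not obviously easier to find than the witness itself. It would be interesting to know on which graphs a defining query can be produced in exponential time, given the promise that one exists.

\end{document}
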